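# Latent Causal Structure Discovery without Pure Children in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods that recover latent variables from a covariance matrix usually rely on pure children or on a strictly layered graph. We give an algorithm that needs neither. The hierarchy may have any depth, edges may skip levels or stay within a level, and measured variables may cause one another and latent variables. The assumptions are local: the graph is sparse, no latent variable lies in a triangle, and each latent variable has many children relative to the overlap of its Markov blanket with any other. For generic parameters, the algorithm finds every latent variable, the joint covariance of all variables, and the Markov equivalence class of the whole graph. With $n$ measured variables and at most $\Delta$ children per variable, it takes $f(\Delta)\,n^{O(1)}$ expected arithmetic operations for fixed in-degree. Its basis is a theorem that holds in every DAG: the factors of a sufficiently redundant factor model for a conditional covariance span actual variables of the graph.

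## 1 Introduction

A causal system is seldom measured in full. One line of work therefore aims only at the relations among the measured variables (Spirtes et al., 2000; Chandrasekaran et al., 2012). A second line tries to recover the latent variables and the edges among them. With second-order statistics, it has progressed from trees and measurement models (Silva et al., 2006; Choi et al., 2011) to latent hierarchies (Huang et al., 2022), and then to graphs in which measured variables can be causes (Dong et al., 2024).

All of these latter methods find a group of latent variables through its *pure children*, which have no parents outside the group. To be recovered individually, a latent variable must be the only parent of some of its children. Anandkumar et al. (2013) remove this requirement for layered models, but their efficient algorithm needs further conditions on the edge weights. Score-based search does not close the gap: its guarantees are for exhaustive search (Ng et al., 2024) or again assume pure children (Dong et al., 2026).

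We consider graphs in which every child of every latent variable may have other parents, and in which there are no layers. We ask two questions. (1) When does low-rank structure among the measured variables come from actual latent variables? (2) Can such structure be found, and resolved into single variables, in polynomial time? Our contribution is an answer to each.

- We show that a conditional covariance with a redundant factor structure is always explained by variables of the graph, as many as there are factors (Theorem 1). No assumption on the DAG is needed.
- We give a randomized algorithm that recovers the whole graph up to Markov equivalence in expected polynomial time (Theorem 7). For example, in a bounded-degree graph without short cycles and with sparsity $d$, it suffices that each latent variable has $O(d^4)$ children, latent or measured. Having $d$ children does not suffice (Proposition 10).

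Our graph class does not contain that of Huang et al. (2022). We require more children, with a large unoptimized constant, and we do not treat groups of latent variables that share all their children. The contribution is theoretical, and we report no experiments.

Section 2 defines the model and the conditions. Section 3 presents the algorithm, and Section 4 states its guarantees. Related work and all proofs are in the Appendix. Table 1 collects the notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $X,\ L,\ V$ | measured, latent, all variables | $Y$ | known variables: $X$ and the latents recovered so far |
| $Pa,\ Ch$ | parents, children | $H$ | hidden variables, $V\setminus Y$ |
| $Fa,\ Mb$ | family, closed Markov blanket | $Y^+$ | known variables in the blanket of a hidden one |

*Table 1: Notation.*

## 2 Sparse Latent Causal Model

Let $G$ be a DAG on $V=X\cup L$, and let $n=|X|$. The variables satisfy
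$$v=\sum_{u\in Pa(v)}b_{vu}\,u+\varepsilon_v ,$$
where the noise terms are independent, with mean zero and variances $\omega_v>0$. They may be Gaussian. Define $a_v\in\mathbb R^V$ by $a_{vv}=\omega_v^{-1/2}$, $a_{vu}=-\omega_v^{-1/2}b_{vu}$ for $u\in Pa(v)$, and zero elsewhere. The precision matrix of all variables is
$$K=\Sigma_{VV}^{-1}=\sum_{v\in V}a_va_v^\top .$$

**Definition 1 (Family, Blanket, Overlap).** The *family* of $v$ is $Fa(v)=\{v\}\cup Pa(v)$. The *blanket* $Mb(v)$ is the union of all families that contain $v$. The *overlap* of a latent variable $u$ is
$$o_u=\max_{s\ne u}|Mb(u)\cap Mb(s)| .$$

Fix integers $d\ge1$ and $\Delta\ge\max(d,2)$, and a number $0<\rho\le 1/2$. The choice $\rho=1/2$ gives the weakest condition, and a smaller $\rho$ gives a faster algorithm.

**Condition 1 (Sparse Latent Graph).**

1. Every variable has at most $d$ parents. A measured variable has at most $d$ children, and a latent variable has at most $\Delta$.
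2. No latent variable lies in a triangle of the skeleton.
3. Every latent variable $u$ satisfies $\rho\,|Ch(u)|\ge c\,d^3(o_u+d)$, where $c=8000$.

Dong et al. (2024) also assume the second item. Nothing is assumed about depth, and a latent variable need not have a measured neighbor.

**Example 1.** Suppose the skeleton has no cycle of length at most 8. Then neither has the bipartite incidence graph of variables and families. Hence two blankets meet in one family or in at most one variable, and $o_u\le d+1$. Item 3 then asks only for $O(d^4)$ children. Each of these children may have $d$ parents and children of its own.

**Condition 2 (Genericity).** The parameters $a_{vu}$, $u\in Fa(v)$, are algebraically independent over $\mathbb Q$.

Condition 2 holds outside a Lebesgue null set. It places no bound on the magnitudes of the coefficients.

## 3 Structure Identification with Redundant Rank Constraints

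The algorithm maintains the covariance of a set $Y\supseteq X$ of known variables and enlarges $Y$ one latent variable at a time. Phase I removes dependences that are already explained. Phase II finds a low-rank block, and Phase III extracts a single variable from it.

**Algorithm 1 (Latent Structure Discovery).** *Input:* $\Sigma_{XX}$, $d$, $\Delta$, $\rho$.

1. Set $Y=X$.
2. Run Phase I. If its active set is empty, go to step 4.
3. Repeat Phases II and III until they return a variable. Add it to $Y$ and go to step 2.
4. Return $\Sigma_{YY}$ and the Markov equivalence class determined by its zero partial correlations.

We first state the theorem on which the phases rest. Let
$$P=\Sigma_{YY}^{-1}=K_{YY}-K_{YH}K_{HH}^{-1}K_{HY}.$$
For $u\in H$, the coefficients of the linear regression of $u$ on $Y$ form the vector $g_u=-K_{YH}K_{HH}^{-1}e_u$. The residual variance is $\sigma_u=(K_{HH}^{-1})_{uu}$. These two quantities determine the covariance of $Y\cup\{u\}$.

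**Definition 2 (Fixing).** To *fix* a set $Z\subseteq Y\setminus Y^+$ is to form
$$K^Z=K-\sum_{v\in Z}a_va_v^\top,\qquad M=P-\sum_{v\in Z}a_va_v^\top .$$
The undirected graph $\Gamma$ joins two variables when both lie in the family of some $v\notin Z$.

A fixed family contains no hidden variable. So $K^Z$ and $K$ agree on the rows in $H$, and $M$ is the Schur complement of $K^Z$ onto $Y$. The graph $\Gamma$ is the moral graph of $G$ after the edges into $Z$ are deleted.

**Definition 3 (Redundancy).** A symmetric matrix is *$k$-redundant* if its columns can be partitioned into $k$ groups, each of which spans its column space.

**Theorem 1 (Graphical Implication of Redundant Rank Constraints).** *Let $G$ be any DAG with generic parameters in which every variable outside $Y$ has a descendant in $Y$. Fix any $Z\subseteq Y\setminus Y^+$, and let $A\subseteq Y$. Suppose $M_{AA}=D+\Lambda$, with $D$ diagonal and $\Lambda$ $k$-redundant. Assume either*

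*(i) $k\ge4$ and $\Lambda$ is negative semidefinite, or*

*(ii) $k\ge 2d+3$, every variable has at most $d$ parents, and every hidden variable has at least $2d$ children.*

*Then there are a set $T\subseteq H$ with $|T|=\operatorname{rank}\Lambda$ and a matrix $F$, with rows $A$ and columns $T\cup(Y\setminus A)$, such that:*

*(a) Every path in $\Gamma$ between two members of $A$ meets $T\cup(Y\setminus A)$.*

*(b) The restrictions $q_t=g_t|_A$, $t\in T$, form a basis of the column space of $\Lambda$. For $x\in A$,*
$$Me_x-D_{xx}e_x=\sum_{t\in T}F_{xt}\,g_t+\sum_{y\in Y\setminus A}F_{xy}\,e_y .$$

*(c) The nonzero entries of $F$ are algebraically independent, and column $s$ has at most $|Ch(s)|+1$ of them. If every hidden $\Gamma$-neighbor of $x$ lies in $T$, then $F_{xs}=K^Z_{xs}$ for all $s$.*

*(d) If $t\in T$ and $\Lambda\xi=q_t$, then $\sigma_t=-\xi^\top q_t$.*

With $Z=\emptyset$, the matrix $M_{AA}$ is the precision of $A$ given $Y\setminus A$. Case (i) then says that a redundant factor model with $m$ factors is produced by $m$ actual variables. Together with $Y\setminus A$, they d-separate the members of $A$. For $m=1$ and $A=Y$, this is essentially the common-cause lemma for three vanishing tetrads of Silva et al. (2006).

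For the rest of this section, Conditions 1 and 2 hold, and $k=9d$.

### 3.1 Phase I: Fixing Known Families

A recovered latent variable has many children, and conditioning on them links it to their other parents. These links would conceal the hidden variables above it. Phase I cancels them.

Join two known variables when their entry in $M$ is nonzero. The *active set* $\hat Y$ is the largest subset of $Y$ in which every variable is joined to at least $12d^2$ others. It is found by repeatedly deleting variables of smaller degree.

**Definition 4 (Admissible Set).** A set $Q$ with $v\in Q\subseteq\{y:P_{vy}\neq0\}$ and $|Q|\le d+1$ is *admissible* for $v$ if $Q\setminus\{v\}$ contains two recovered latent variables $z,z'$ such that:

1. $(\Sigma_{QQ}^{-1})_{vz}=P_{vz}$ and $(\Sigma_{QQ}^{-1})_{vz'}=P_{vz'}$;
2. whenever $v\in Q'\subseteq Q$, every entry of $\Sigma_{Q'Q'}^{-1}$ with both indices in $\{v,z,z'\}$ is nonzero.

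**Lemma 2 (Family Test).** *A variable $v\in Y\setminus Y^+$ has an admissible set if and only if it has at least two latent parents. The smallest admissible set is then $Fa(v)$.*

**Rule 1:** If $v\in Y\setminus(\hat Y\cup Z)$ has an admissible set, take the smallest one, $Q$, and let $r=\Sigma_{QQ}^{-1}e_v$. Subtract $rr^\top/r_v$ from $M$, add $v$ to $Z$, and recompute $\hat Y$.

Phase I starts from $M=P$ and $Z=\emptyset$, and applies Rule 1 for as long as possible. Call $x\in\hat Y$ *light* if it has fewer than $12d^2$ $\Gamma$-neighbors in $\hat Y$.

**Lemma 3 (Sparsity after Fixing).** *Phase I fixes a subset of $Y\setminus Y^+$. At its end, $Y^+\subseteq\hat Y$, at least half of $\hat Y$ is light, and every light variable is in $Y^+$. Moreover,*
$$|Y^+|\ \ge\ \frac1{2d}\sum_{u\in H}|Ch(u)|\ \ge\ |H| .$$
*In particular, $\hat Y=\emptyset$ if and only if $H=\emptyset$.*

### 3.2 Phase II: Finding a Redundant Block

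Draw $B\subseteq\hat Y$ by including each variable independently with probability $1/(24d^2)$. Suppose $x\in B$ has no $\Gamma$-neighbor in $B$. Then the subspace
$$\ell_x=\operatorname{span}(e_x,M_{Bx})\subseteq\mathbb R^B$$
contains a combination of the vectors $g_u|_B$, $u\in H$. We therefore look for a small subspace that meets many of the $\ell_x$.

**Rule 2:** Find a subspace $W\subseteq\mathbb R^B$ that maximizes
$$\phi(W)=\sum_{x\in B}\dim(W\cap\ell_x)-k\dim W .$$
Let $B'$ consist of the $x\in B$ such that $e_x\notin W$ and $\tau_x=M_{Bx}-D_{xx}e_x$ lies in $W$ for some number $D_{xx}$, which is then unique. Choose $A\subseteq B'$ to maximize $|A|-k\operatorname{rank}\{\tau_x:x\in A\}$. Return $A$ and $\Lambda=M_{AA}-D$.

Call $x\in B$ *usable* if it is light, has no $\Gamma$-neighbor in $B$, and satisfies $e_x\notin W$.

**Definition 5 (Frame).** A *frame* is a nonempty set $S\subseteq H$ together with pairwise disjoint sets $A_u\subseteq Mb(u)$, $u\in S$, of usable variables, called its *rows*. We require $|A_u|=o_u+k+1$, and that every hidden $\Gamma$-neighbor of a row lies in $S$.

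**Lemma 4 (Redundant Block).** *Rule 2 takes polynomially many arithmetic operations. The matrix $\Lambda$ is $k$-redundant, and $A$ contains the rows of every frame.*

### 3.3 Phase III: Isolating a Latent Variable

By Theorem 1, the column space of $\Lambda$ has a basis $\{q_t\}$ that comes from hidden variables. It remains to find one basis vector and extend it from $A$ to $Y$.

For $J\subseteq A$, consider the vectors $\Lambda e_x$, $x\in J$. Let $E(J)$ be the span of those that are linear combinations of the others. For $y\in Y\setminus A$, define $E^y(J)\subseteq\mathbb R^A\times\mathbb R$ in the same way from the vectors $(\Lambda e_x,M_{yx})$.

**Algorithm 2 (Phase III).**

1. Draw $\lceil 4n\ln(4n)(1-\rho)^{-\Delta-1}\rceil$ sets $J_i\subseteq A$, including each variable independently with probability $\rho$. Set $E_0=0$.
2. While $E_0\ne\operatorname{col}\Lambda$:
   - Set $E=\operatorname{col}\Lambda$.
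   - For each $i$ in turn, replace $E$ by $E\cap E(J_i)$, unless this intersection lies in $E_0$.
   - Record $E$ if it is a line. In either case, replace $E_0$ by $E_0+E$.
3. Try Rule 3 on each recorded line.

**Rule 3:** Let $q$ span the line. For every $y\in Y\setminus A$, look for an index $i$ and a number $\zeta_y$ with $(0,1)\notin E^y(J_i)$ and $(q,\zeta_y)\in E^y(J_i)$. If all searches succeed, put $g=(q,\zeta)\in\mathbb R^Y$ and solve $\Lambda\xi=q$. Return a variable with covariance $\Sigma_{YY}g$ with $Y$ and variance $g^\top\Sigma_{YY}g-\xi^\top q$.

**Lemma 5 (Soundness).** *Every variable returned by Rule 3 has the same joint covariance with $Y$ as a nonzero multiple of a hidden variable.*

**Lemma 6 (Progress).** *If $H\neq\emptyset$, one run of Phases II and III returns a variable with probability at least $1/(8n)$.*

The proof of Lemma 5 uses only the conclusions of Theorem 1. Suppose one omits Rule 1 and rejects any $\Lambda$ that is not negative semidefinite. By case (i) of the theorem, Phases II and III then never return a spurious variable, whatever the DAG.

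## 4 Theoretical Results

We first take the population covariance as input, and count arithmetic operations and zero tests.

**Theorem 7 (Efficient Identification of the Causal Graph).** *Under Conditions 1 and 2, Algorithm 1 halts with probability one. It returns $\Sigma_{VV}$ and the Markov equivalence class of $G$, up to the names and nonzero scalings of the latent variables. Its expected number of operations is*
$$e^{O(\rho\Delta)}\,\Delta^{O(d)}\,n^{O(1)},$$
*with absolute implied constants.*

In particular, two generic models that satisfy Condition 1 and have the same measured covariance are Markov equivalent over all their variables. For fixed $d$, the running time is polynomial whenever $\Delta=O(\log n)$. Larger degrees are also allowed when the latent variables have comparable numbers of children.

**Corollary 8 (Graphs without Short Cycles).** *Suppose Condition 1.1 and Condition 2 hold, the skeleton has no cycle of length at most 8, and every latent variable has at least $\Delta_0\ge 6c\,d^4$ children. Then the conclusion of Theorem 7 holds, with $e^{O(d^4\Delta/\Delta_0)}\Delta^{O(d)}n^{O(1)}$ expected operations.*

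**Corollary 9 (Asymptotic Correctness).** *Assume Conditions 1 and 2 and finite fourth moments. Run Algorithm 1 on the sample covariance of $N$ independent observations, declaring a number zero when its absolute value is at most $N^{-1/4}$. With probability tending to one, it returns the Markov equivalence class of $G$.*

The number of children has to grow with $d$, whatever method is used.

**Proposition 10 (Necessity of Many Children).** *For every $d\ge2$, there is a graph that satisfies Condition 1.1, has no cycle of length at most 8, and gives every latent variable $d$ children, in which a generic $\Sigma_{XX}$ does not determine $\Sigma_{VV}$ up to names and scalings.*

## 5 Conclusions and Future Work

Pure children and layers are not needed for efficient recovery of latent causal structure from second-order statistics. Local conditions on degrees, triangles and blanket overlap suffice, at any depth and for any placement of the measured variables.

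Several questions remain open. The number of children needed lies between order $d$ and order $d^4$. Corollary 9 is pointwise and gives no sample-complexity bound. It would also be useful to allow triangles at latent variables, and groups of latent variables with the same children.

## A Appendix

### A.1 Related Work

- **Rank constraints.** Sullivant et al. (2010) characterize vanishing minors by trek separation. Huang et al. (2022) and Dong et al. (2024) search for rank-deficient sets by enumeration, so the exponent of the search grows with the number of latent variables found together. Rule 2 has no such dependence. Redundancy is a strengthening of the row-deletion condition of Anderson and Rubin (1956).
- **Models without pure children.** The closest work is Anandkumar et al. (2013). It also separates a diagonal from a low-rank matrix, resolves the low-rank part by sparsity, and recurses. Its recursion needs a layered graph, and it finds the sparse basis by $\ell_1$ minimization. Anandkumar and Valluvan (2013) learn locally tree-like undirected latent models under correlation decay. Sturma and Drton (2025) identify coefficients when the latent graph is known.
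- **Non-Gaussian methods.** Xie et al. (2020) use higher-order statistics together with pure children. Dai et al. (2026) characterize equivalence without structural assumptions. Neither applies to Gaussian data.
- **Techniques.** Phase I applies the fixing operation of Richardson et al. (2023) to an unknown graph. The objective in Rule 2 is of the kind that arises in robust subspace recovery (Hardt and Moitra, 2013). Its reduction to non-commutative rank follows Garg et al. (2018). Sampling rows in order to miss a sparse support is the idea behind information-set decoding (Prange, 1962).

### A.2 Standard Facts

**(F1)** A rational function over $\mathbb Q$ that vanishes at a generic parameter vanishes identically. So a matrix $R$ of such functions has constant rank near a generic parameter. If $R\beta=0$ there, then $(\partial R)\beta\in\operatorname{col}R$ for every partial derivative $\partial$.

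**(F2)** At a generic parameter, a partial correlation vanishes exactly when the corresponding d-separation holds (Spirtes et al., 2000). This is equivalent to separation in the moral graph of the ancestors of the variables involved (Lauritzen, 1996).

**(F3)** Suppose the nonzero entries of a matrix are algebraically independent. A set of rows is then linearly independent exactly when it can be matched to distinct columns through nonzero entries (Edmonds, 1967). By Hall's theorem, a minimal dependent set of $j$ rows has exactly $j-1$ nonzero columns. It therefore spans the coordinate subspace on those columns.

**(F4)** Let $\psi$ be supermodular on a lattice of sets or subspaces. If $\psi(W')<\psi(W_0)$ for all $W'\subsetneq W_0$, then every maximizer $W$ contains $W_0$. Otherwise $\psi(W\vee W_0)\ge\psi(W)+\psi(W_0)-\psi(W\wedge W_0)>\psi(W)$.

**(F5)** Given a basis of a space $\mathcal B$ of real square matrices, a subspace $U$ that maximizes $\dim U-\dim\mathcal B(U)$ can be computed with polynomially many field operations and zero tests (Ivanyos et al., 2018). Here $\mathcal B(U)$ is the span of the images of $U$. Rectangular matrices are handled by padding with zeros.

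**(F6)** A submodular set function can be minimized with polynomially many operations and evaluations (Schrijver, 2000). A matroid on $A$ has $k$ disjoint bases if and only if $|A\setminus A'|\ge k(\operatorname{rank}A-\operatorname{rank}A')$ for all $A'\subseteq A$ (Edmonds, 1965).

### A.3 Proof of Theorem 1

In this proof, $W=\operatorname{col}\Lambda$ and $m=\dim W$. The letter $f$ ranges over the unfixed families, each indexed by its child.

Define vectors in $\mathbb R^A$ by $q_x=e_x$ for $x\in A$, $q_y=0$ for $y\in Y\setminus A$, and $q_u=g_u|_A$ for $u\in H$. Put $p_f=\sum_u a_{fu}q_u$. The Schur complement formula gives
$$\sum_f a_{fu}p_f=\begin{cases}0,&u\in H,\\ M_{Au},&u\in A,\end{cases}\qquad M_{AA}=\sum_f p_fp_f^\top,\qquad \frac{\partial M_{AA}}{\partial a_{fu}}=p_fq_u^\top+q_up_f^\top. \tag{1}$$

Since $\Lambda$ is symmetric, an element of $W$ that vanishes on one of the $k$ groups is zero. In particular, nonzero elements of $W$ have at least four nonzero entries.

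**Step 1: each family is associated with at most one member of $A$.** Partition $A$ into $A'$ and $A''$, each containing a group. Then $M_{A'A''}=\Lambda_{A'A''}$ has rank $m$. Its left and right null vectors are the $\alpha,\beta\in W^\perp$ supported on $A'$ and $A''$, respectively. By (F1) and (1), for every $u$ in the family $f$,
$$(\alpha^\top p_f)(\beta^\top q_u)+(\alpha^\top q_u)(\beta^\top p_f)=0. \tag{2}$$
Multiplying by $a_{fu}$ and summing over $u$ gives $(\alpha^\top p_f)(\beta^\top p_f)=0$. Hence $p_f$ agrees with an element of $W$ on $A'$ or on $A''$.

Take a partition with at least two groups on each side. It yields $w\in W$ such that $p_f-w$ vanishes on two groups. Suppose $p_f-w$ had two nonzero entries. Put one of these entries and one of the two groups on each side of a new partition. Then $p_f$ agrees with $W$ on neither side, a contradiction. So $p_f\in W+\mathbb Re_x$ for some $x\in A$.

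Suppose also that $p_f\notin W$. Let $A'$ consist of $x$ and a group not containing $x$. Then $\beta^\top p_f=0$ for all $\beta$, while $\alpha^\top p_f\neq0$ for some $\alpha$. By (2), $q_u$ agrees with an element of $W$ outside $A'$. Apply this to two different groups. The two elements of $W$ agree on a third group not containing $x$, so they are equal. Thus $q_u\in W+\mathbb Re_x$ for every $u$ in $f$.

Call a variable or family *neutral* if its vector lies in $W$. Say that it has *type $x$* if its vector is congruent modulo $W$ to a nonzero multiple of $e_x$. Write that multiple as $c_u e_x$ for a variable and $\bar c_f e_x$ for a family. Types are unique, and $x$ has type $x$. We have shown that every family is neutral or has a type, and that the members of a family of type $x$ are neutral or of type $x$.

Let $T$ be the set of neutral hidden variables that lie in a non-neutral family. Let $T'$ be the set of neutral families that contain a non-neutral variable. Put $W_T=\operatorname{span}\{q_t:t\in T\}$.

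**Step 2: the vectors of $T$ and $T'$ span $W$.** Let $u$ have type $x$, and reduce the first identity in (1) modulo $W$. The sum $\sum_{f\text{ of type }x}a_{fu}\bar c_f$ equals $D_{xx}$ if $u=x$, and zero otherwise. Therefore
$$\sum_{f\text{ of type }x}\bar c_fp_f\in D_{xx}e_x+W_T,\qquad\text{and so}\qquad\sum_{f\text{ of type }x}\bar c_f^{\,2}=D_{xx}. \tag{3}$$
Next, (1) gives $M_{Ax}=\sum_{u\text{ of type }x}c_u\sum_fa_{fu}p_f$. In this sum, a family $f$ of type $x$ has total coefficient $\bar c_f$, and every other family that occurs lies in $T'$. With (3), we obtain
$$\Lambda e_x\in W_T+\operatorname{span}\{p_f: f\in T'\text{ contains a variable of type }x\}. \tag{4}$$

**Step 3: linear relations among these vectors.** Suppose $\sum_{u\in H}\mu_uq_u+\sum_f\nu_fp_f=0$, with $\mu$ supported on $T$ and $\nu$ on $T'$. Since $K_{HH}$ is invertible, there are $\gamma\in\mathbb R^H$ and numbers $\eta_f$ with
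$$\mu_u=\sum_fa_{fu}\eta_f,\qquad \nu_f=a_f^\top\gamma-\eta_f .$$
Here $\gamma$ is extended by zero on $Y$. With $\gamma$ and $\eta$ held constant, the expression
$$\sum_f\eta_f\Big(\sum_ua_{fu}q_u-p_f\Big)+\sum_{u\in H}\gamma_u\sum_fa_{fu}p_f$$
vanishes for all parameters. Differentiating with respect to $a_{fu}$ gives
$$\eta_fq_u+\gamma_up_f=-\sum_{t\in T}\mu_t\,\partial q_t-\sum_{f'\in T'}\nu_{f'}\,\partial p_{f'} .$$
By (F1), the right side lies in $W$. Choosing $u\in T$ and a non-neutral $f$ containing it shows that $\gamma_u=0$. Choosing $f\in T'$ and a non-neutral $u$ in it shows that $\eta_f=0$. Hence
$$0=\sum_u\gamma_u\mu_u-\sum_f\eta_f\nu_f=\sum_f\eta_f^2 .$$
Every such relation therefore satisfies
$$\mu=0,\qquad \nu_f=a_f^\top\gamma\ \text{ for all }f,\ \text{ with }\gamma\in\mathbb R^H. \tag{5}$$

**Step 4: $T'$ is empty.**

*Case (i).* Let $\xi\perp W_T$. By (3) and the Cauchy–Schwarz inequality, $\sum_{f\text{ of type }x}(\xi^\top p_f)^2\ge D_{xx}\xi_x^2$. Thus
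$$0\ge\xi^\top\Lambda\xi\ge\sum_{f\text{ neutral}}(\xi^\top p_f)^2 .$$
So any $f\in T'$ has $p_f\in W_T$. By (5), some $\gamma\in\mathbb R^H$ satisfies $a_f^\top\gamma=1$ and $a_v^\top\gamma=0$ for all $v\neq f$. This includes the fixed $v$, whose families avoid $H$. These equations say that $\gamma$ is a nonzero multiple of the vector of total effects of the variable $f$. By genericity, that vector is nonzero at $f$ and at all its descendants, one of which lies in $Y$. This is a contradiction.

*Case (ii).* By Hall's theorem, we can assign two children to each hidden variable, with no child assigned twice. Their families are unfixed. At most $|T'|/2$ hidden variables have both assigned families in $T'$. By (F3), the matrix $(a_{fu})_{f\notin T',\,u\in H}$ then has nullity at most $|T'|/2$. By (5), $\dim(W/W_T)\ge|T'|/2$.

Each of the $k$ groups therefore has at least $|T'|/2$ members $x$ with $\Lambda e_x\notin W_T$. By (4), there are at most $(d+1)|T'|$ such $x$ in total. Since $k>2d+2$, we get $T'=\emptyset$.

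**Step 5: conclusion.** By (4) and (5), the vectors $q_t$, $t\in T$, form a basis of $W$. Let $C_x$ be the component of $x$ in $\Gamma$ after $T\cup(Y\setminus A)$ is deleted. Every family containing a variable of type $x$ now has type $x$. So $C_x$ consists of variables of type $x$, which proves (a).

Let $K'$ be the Schur complement of $K^Z$ onto $Y\cup T$, and set $F_{xs}=K'_{xs}$. Write $C=C_x\setminus\{x\}$. For $s\in Y\cup T$,
$$K'_{xs}=\sum_{f\text{ meeting }C_x}\big(a_{fx}-a_{fC}K_{CC}^{-1}K_{Cx}\big)\,a_{fs}. \tag{6}$$
A family meets at most one of the sets $C_x$. Hence $K'_{AA}$ is diagonal, and column $s$ of $F$ has at most one nonzero entry for each family containing $s$.

The bracket in (6) involves only parameters $a_{f'u}$ with $u\in C_x$. Over the field generated by these parameters for all $x$, different entries of $F$ are linear forms in disjoint sets of the remaining parameters. So the nonzero entries are algebraically independent. If $C=\emptyset$, then (6) equals $K^Z_{xs}$. This proves (c).

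Finally, $M$ is the Schur complement of $K'$ onto $Y$. Put $\Phi=(K'_{TT})^{-1}=(K_{HH}^{-1})_{TT}$. Then $g_t=-K'_{YT}\Phi e_t$ and $Me_x=K'_{Yx}+\sum_tF_{xt}g_t$. Restricting to $A$ and using $e_x\notin W$ gives $K'_{xx}=D_{xx}$, which proves (b).

It follows that $\Lambda=-F_{AT}\Phi F_{AT}^\top$ and $q_t=-F_{AT}\Phi e_t$, where $F_{AT}$ has full column rank. So $\Lambda\xi=q_t$ implies $F_{AT}^\top\xi=e_t$, and $-\xi^\top q_t=\Phi_{tt}=\sigma_t$. This proves (d). ∎

### A.4 Proof of Lemma 2

Since $v\notin Y^+$, row $v$ of $P$ equals row $v$ of $K$.

Suppose $z,z'$ are latent parents of $v$, and let $Q=Fa(v)$. Then $\Sigma_{QQ}^{-1}e_v=a_{vv}a_v$. By Condition 1.2, $v$ has no child in common with $z$ or $z'$, so item 1 of Definition 4 holds. Item 2 follows from (F2), because $z\to v\leftarrow z'$.

Conversely, let $Q$ be admissible, with witnesses $z,z'$. By (F1), the equality $(\Sigma_{QQ}^{-1})_{vz}=K_{vz}$ holds for all parameter values, and likewise for $z'$.

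*Both witnesses are adjacent to $v$.* Let $R$ consist of $v$, $z$ and their ancestors. Set to zero the coefficients of all edges into $V\setminus R$. The left side of the equality becomes the original $(v,z)$ entry for $Q'=Q\cap R$, which is nonzero. No common child of $v$ and $z$ lies in $R$, so the right side is nonzero only if they are adjacent.

*If the edge between $v$ and a witness is $i\to j$, then $Fa(j)\subseteq Q$.* Suppose a parent $s$ of $j$ lies outside $Q$. Give the edges $i\to j\leftarrow s$ coefficient 1, give all other edges coefficient 0, and set all noise variances to 1. The two sides become $-1/2$ and $-1$, a contradiction.

*Both witnesses are parents of $v$.* Otherwise the later one in a topological order, say $z'$, is a child of $v$. Then $Fa(z')\subseteq Q$, and $z\notin Fa(z')$ by Condition 1.2. For $Q'=Fa(z')\cup\{z\}$, the $(z,z')$ entry vanishes, contrary to item 2.

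So $v$ has two latent parents, and $Fa(v)\subseteq Q$. ∎

### A.5 Proof of Lemma 3

Counting the edges that leave hidden variables gives $\sum_{u\in H}|Ch(u)|\le d(|Y^+|+|H|)$. Each term on the left is at least $2d$, and the displayed inequalities follow.

Assume inductively that the current $M$ results from fixing some $Z\subseteq Y\setminus Y^+$. Off the diagonal, $M$ is the precision matrix of $Y$ in a generic model on the DAG with the edges into $Z$ deleted. Every hidden variable still has a descendant in $Y$. By (F2), $M_{ij}\ne0$ exactly when $\Gamma$ has a path from $i$ to $j$ whose interior is hidden.

Let $y\in Y\cap Mb(u)$ with $u$ hidden. Follow hidden children from $u$ until reaching a hidden $u'$ whose children are all known. Any two members of $Ch(u')\cup\{y\}$ are then joined, and $|Ch(u')|>12d^2$. So $y\in\hat Y$, and hence $Y^+\subseteq\hat Y$. By Lemma 2, the next application of Rule 1 subtracts $a_va_v^\top$ for some $v\notin Y^+$. This completes the induction.

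At the end of Phase I, count the edges of $\Gamma$ inside $\hat Y$.

- The families of variables in $\hat Y\cup H$ contribute at most $d^2(|\hat Y|+|H|)\le2d^2|\hat Y|$ edges.
- Any other unfixed variable has at most one latent parent, so each edge it contributes has a measured endpoint. By Condition 1.1, there are at most $d^2|\hat Y|$ such edges.

The degrees thus sum to at most $6d^2|\hat Y|$, so at least half of $\hat Y$ is light. A variable outside $Y^+$ is joined only to its $\Gamma$-neighbors. If it belongs to $\hat Y$, it is therefore not light. ∎

### A.6 Proof of Lemma 4

Let $\mathcal B$ be spanned by the maps $\bigoplus_x\ell_x\to(\mathbb R^B)^k$ that send one summand by inclusion into one copy of $\mathbb R^B$, and the other summands to zero. For a subspace $U$ of the domain, let $W$ be the sum of its projections to the $\ell_x$. Then $\mathcal B(U)=W^k$, so $\dim U-\dim\mathcal B(U)\le\phi(W)$. Conversely, for any $W$, the subspace $U=\bigoplus_x(W\cap\ell_x)$ has value at least $\phi(W)$. So (F5) yields a maximizer of $\phi$.

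The set $A$ is computed by (F6). Its optimality is exactly the inequality in (F6), so the vectors $\tau_x$, $x\in A$, contain $k$ disjoint bases. Restricting them to the coordinates in $A$ shows that $\Lambda$ is $k$-redundant.

Now take a frame, with row set $A_0$. Each $x\in A_0$ has no $\Gamma$-neighbor in $B$, so
$$M_{Bx}-K^Z_{xx}e_x=\sum_{u\in S}K_{xu}\,g_u|_B. \tag{7}$$
Two rows share no unfixed family, so the nonzero coefficients $K_{xu}$ are algebraically independent. By (F3), any choice of one row from each $A_u$ gives vectors (7) that span $W_0=\operatorname{span}\{g_u|_B:u\in S\}$. There are $k+1$ disjoint such choices.

A subspace $W'\subset W_0$ of codimension $j\ge1$ therefore misses at least $(k+1)j$ of the vectors (7). Hence $\phi(W')<\phi(W_0)$. Since $\phi$ is supermodular, (F4) gives $W_0\subseteq W$. The rows are usable, so $A_0\subseteq B'$ and $\tau_x$ is the vector (7).

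By the same count, every proper subset of $A_0$ has a smaller value of the second objective than $A_0$ has. By (F4), $A_0\subseteq A$. ∎

### A.7 Proof of Lemma 5

Theorem 1(ii) applies, by Lemmas 3 and 4. It gives
$$\Lambda e_x=\sum_{t\in T}F_{xt}q_t,\qquad(\Lambda e_x,M_{yx})=\sum_{t\in T}F_{xt}\,(q_t,g_{t,y})+F_{xy}\,(0,1).$$
In each formula, the vectors on the right are linearly independent.

By (F3), $E(J)$ is spanned by some of the $q_t$. Sums and intersections preserve this property, so each recorded line is spanned by $q=\alpha q_u$ for some $u\in T$ and $\alpha\ne0$.

Likewise, if $(0,1)\notin E^y(J)$, then $E^y(J)$ is spanned by some of the $(q_t,g_{t,y})$. This forces $\zeta_y=\alpha g_{u,y}$. So $g=\alpha g_u$, and $-\xi^\top q=\alpha^2\sigma_u$ by Theorem 1(d). These are the regression coefficients and residual variance of $\alpha u$. ∎

### A.8 Proof of Lemma 6

Lemma 3 with $Y=X$ gives $|V|\le2n$.

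**Many variables are usable.** Let $\delta=1/(24d^2)$. With probability at least $\delta/2$, a light variable lies in $B$ and has no $\Gamma$-neighbor there. The expected number of such variables is at least $\delta|\hat Y|/4$.

At most $\dim W$ variables have $e_x\in W$, and only these can have $\dim(W\cap\ell_x)=2$. So $0\le\phi(W)\le|B|-(k-1)\dim W$, and $\dim W\le|B|/8$. The set $U$ of usable variables therefore satisfies
$$\mathbb E|U|\ge\frac{\delta|\hat Y|}8\ge\frac1{384d^3}\sum_{u\in H}|Ch(u)| .$$

Put $\theta(S)=\sum_{u\in S}(o_u+k+1)$. Let $J\subseteq B$ include each variable independently with probability $\rho$. By Condition 1.3, $\mathbb E|U\cap J|\ge2\theta(H)$. Since $|U\cap J|\le2n$,
$$\Pr\big(|U\cap J|>\theta(H)\big)\ge\frac{\theta(H)}{2n}\ge\frac{|H|}{2n}.$$

**On this event, $J$ contains the rows of a frame.** Write $N(R)$ for the set of hidden $\Gamma$-neighbors of $R$. Choose an inclusion-minimal $R\subseteq U\cap J$ with $|R|>\theta(N(R))$. The set $S=N(R)$ is nonempty, because light variables lie in $Y^+$.

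For nonempty $S'\subseteq S$, minimality shows that at most $\theta(S\setminus S')$ members of $R$ have no neighbor in $S'$. So more than $\theta(S')$ members have one. Hall's theorem now provides the disjoint sets $A_u$.

By averaging, some fixed $u\in H$ belongs to a frame with rows in $J$ with probability at least $1/(2n)$. Hence, with probability at least $1/(4n)$ over $B$, this event has conditional probability at least $1/(4n)$ over $J$. Fix such a $B$, and let $T$ and $F$ be given by Theorem 1.

**Separating $u$ from any other variable.** Consider a frame with $u\in S$. Its rows lie in $A$ by Lemma 4. Each member of $S$ is adjacent to two rows, so $S\subseteq T$ by Theorem 1(a). By Theorem 1(c), $F$ agrees with $K^Z$ on the rows of the frame.

Let $s\ne u$ be a column of $F$, with support $R_s$. Then $|R_s|\le\Delta+1$. For $u'\in S\setminus\{s\}$, we have $A_{u'}\cap R_s\subseteq Mb(u')\cap Mb(s)$. So $A_{u'}$ keeps at least two rows outside $R_s$. By (F3), the rows of the frame outside $R_s$ contain two disjoint bases of the coordinate subspace on $S\setminus\{s\}$.

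Conditionally on $J\cap R_s=\emptyset$, the set $J$ is distributed as an unconditioned sample with $R_s$ removed. So each $J_i$ avoids $R_s$ and contains two such bases with probability at least $(1-\rho)^{\Delta+1}/(4n)$. In that case:

- if $s\in T$, then $E(J_i)$ contains $q_u$ but not $q_s$;
- if $s\in Y\setminus A$, then $E^s(J_i)$ contains $(q_u,g_{u,s})$ but not $(0,1)$.

By a union bound, with probability at least $1/2$ there is such an index $i$ for every $s$.

Consider the pass of Algorithm 2 in which $q_u$ first enters $E_0$. All subspaces involved are spanned by basis vectors $q_t$, so $q_u\in E$ throughout that pass. Every $E(J_i)$ containing $q_u$ is therefore intersected with $E$, and the pass ends with $E=\mathbb Rq_u$. Rule 3 succeeds on this line. The overall probability is at least $1/(8n)$. ∎

### A.9 Proof of Theorem 7

Rescaling the known variables transforms all matrices and subspaces in the three phases by invertible diagonal matrices. It preserves every test and objective. The lemmas, which hold for any choice of maximizers, therefore remain valid when recovered variables carry unknown scales.

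By Lemmas 3 and 5, each round adds a true hidden variable, and the loop ends exactly when none remains. There are $|L|\le n$ such rounds. By Lemma 6, each needs at most $8n$ trials in expectation.

A blanket has at most $(d+1)(\Delta+1)$ members, so Phase I costs $\Delta^{O(d)}n^{O(1)}$ operations. Each trial costs $e^{O(\rho\Delta)}(dn)^{O(1)}$.

In step 4, $K$ is known, and its support gives all blankets. Two nonadjacent variables are d-separated by the parents of the later one. For each pair with $K_{ij}\ne0$, it therefore suffices to test the subsets of their blankets of size at most $d$. Pairs with $K_{ij}=0$ are nonadjacent and have no common child. By (F2), this determines the skeleton and the v-structures, as in the PC algorithm, in $\Delta^{O(d)}n^{O(1)}$ operations. ∎

### A.10 Proofs of Corollaries 8 and 9

For Corollary 8, Example 1 gives $o_u+d\le3d$. Apply Theorem 7 with $\rho=3c\,d^4/\Delta_0$.

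For Corollary 9, fix random choices for which the population run halts. That run tests finitely many rational functions of $\Sigma_{XX}$, each defined at the true covariance. Their sample values differ from their population values by $O_P(N^{-1/2})$. With probability tending to one, every test has the population outcome, and the two runs return the same graph. Dominated convergence over the random choices completes the proof. ∎

### A.11 Proof of Proposition 10

Free groups are residually finite. So there is a finite group $\mathcal G$ with generators $s_1,\dots,s_d$ in which no nonempty reduced word of length at most 8 is trivial.

Take the variables $\mathcal G\times\{0,\dots,r\}$, with edges $(gs_j,i+1)\to(g,i)$, and let level 0 be measured. The degree conditions hold. A cycle of length at most 8 would spell a trivial reduced word, so there is none.

With the latent noise variances normalized, the model has $(dr+1)|\mathcal G|$ parameters. The matrix $\Sigma_{VV}$, up to names and scalings, determines them up to finitely many choices. The matrix $\Sigma_{XX}$ has $|\mathcal G|(|\mathcal G|+1)/2$ distinct entries, whatever the value of $r$. For large $r$, a generic $\Sigma_{XX}$ therefore has a positive-dimensional set of preimages. ∎
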